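\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Identifiability of stochastic matrix population models given surveys with unknown time-varying biases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Surveys of different life stages are biased to different degrees, and the biases change over time. Identifiability analyses of stage-structured state-space models (SSMs) have held each bias constant, because a bias specific to both stage and year appears inseparable from the abundance it multiplies. Here we show that the two processes can be separated. Consider a stochastic matrix model with any irreducible life cycle of two or more stages, each observed through its own independent bias process. The log biases need only have stationary ergodic increments, so they may be heavy-tailed, autocorrelated or drifting. Under a Gaussian tail bound on the log vital rates, and a mild condition on their dependence within years, one infinite record determines the laws of the population process and of the bias increments, up to one constant per stage and one common exponential trend. No parametric form, replicate sample or external variance estimate is used, and there are no exceptional parameter values. Two independent surveys suffice for sequential life cycles, and for a class of bounded, autocorrelated vital rates. An example with gamma distributions shows that the tail bound cannot be dropped. We also characterize the life cycles whose trend is identifiable when every survey drifts, and give a simple root-$T$ estimator of process variance for sequential life stage data.
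\end{abstract}

\section{Introduction}

Predictions about an animal population depend on how much its recruitment and survival vary from year to year. This variation is usually inferred from survey indices, which also vary because the surveys catch a changing fraction of the animals \citep{Wilberg2010}. \citet{Polansky2019} studied an SSM for four successive life stages of delta smelt, with biases that differ between stages. They set aside biases that differ between cohorts as well, on the grounds that these would be confounded with the latent abundances. They also left open the identifiability of other matrix models. We take up both questions.

Separating process from observation variance is delicate even when the errors are serially independent \citep{Dennis2006,AugerMethe2016}. Replicate samples \citep{Dennis2010} and external variance estimates \citep{Knape2013} help with sampling error. Neither detects a bias shared by all the samples that a survey takes in one year. Formal analyses have used exhaustive summaries built from moments \citep{Cole2016,Polansky2019,Polansky2023,Aldrin2021} or, for linear models, from the spectral density \citep{Barraquand2025,Gibaud2026}. These methods treat one parametric model at a time and require the form of the observation errors to be specified.

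A separate literature dispenses with that specification. Two measurements of one variable with independent errors generally determine its distribution up to location \citep{Kotlarski1967}, and related second-order questions for linear time series were studied by \citet{Anderson1984}. \citet{Gassiat2020} considered hidden Markov chains with unknown but serially independent noise. The result closest to ours is that of \citet{Gassiat2022}. They consider a signal with two blocks, observed with independent additive noise in each block. The signal's law is identifiable up to translation if its Laplace transform has order of growth less than two and does not vanish identically when either block of arguments is fixed. At order two this fails, because a Gaussian component can be moved between signal and noise. Lognormal and logit-normal vital rates have order exactly two. The ambiguity that remains there is the one that concerns ecologists: process variance against observation variance.

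In this paper we show that matrix population dynamics remove this ambiguity. We use the entire-function method of \citet{Gassiat2022} to reduce the problem to a Gaussian discrepancy, after proving its non-vanishing condition by an induction backwards in time. The main new step eliminates that discrepancy, whatever its serial covariance. It rests on the fact that expected abundance is a linear combination, with positive coefficients, of the previous abundances.

Section~\ref{sec:model} describes the model and Section~\ref{sec:theory} states the results. Section~\ref{sec:limits} gives counterexamples, Section~\ref{sec:case} treats the delta smelt model, and Section~\ref{sec:discussion} discusses what remains open. Proofs are in the appendices.

\section{Model description}\label{sec:model}

\subsection{State process model}

Let $G$ be a known, strongly connected life cycle graph with finitely many stages, and at least two \citep{Caswell2001}. Loops are allowed. Let $p$ be its period and let $S_t=S_{t+p}$ be its cyclic classes, so that edges lead from $S_t$ to $S_{t+1}$. The stages in $S_t$ are present at census $t$. We call $p$ censuses a year, and stationarity and ergodicity refer to shifts by one year. For a primitive Leslie or Lefkovitch matrix, $p=1$. In a \emph{sequential} life cycle, $G$ is a single cycle and one stage is present at a time. The abundances $n_t=(n_{i,t})_{i\in S_t}$ satisfy
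\begin{equation}\label{eq:state}
n_{t+1}=A_tn_t,\qquad A_{ji,t}>0\text{ if }i\to j,\qquad A_{ji,t}=0\text{ otherwise}.
\end{equation}
Let $x=(x_t)$ be an observed stationary ergodic sequence of covariates, possibly empty. Given $x$, the matrices $A_t$ are independent, and the law of $A_t$ is an unknown function of $x_t$ and of $t$ modulo $p$. We use two conditions.

\begin{description}
\item[(P1)] Each nonzero entry has $E|\log A_{ji,t}|<\infty$. For almost every $x$ there is an $\epsilon>0$, which may depend on $x_t$, with $E[\exp(\epsilon\log^2A_{ji,t})\mid x]<\infty$.
\item[(P2)] Given $x$, at least one of the following holds.
(a) Every stage $i$ has a successor $j\ne i$ whose row can be written $A_{jk,t}=\rho a_k$, where $\rho>0$, $a_i$ and the vector $(a_k)_{k\ne i}$ are mutually independent.
(b) Each nonzero entry is bounded away from zero and infinity.
\end{description}

Lognormal and logit-normal rates with integrable linear predictors satisfy (P1). Condition (P2a) is automatic for a stage that is the only predecessor of another stage. It also holds when the columns of $A_t$ are independent, and it allows a common recruitment factor. It places no restriction on dependence between rows. Condition (P2b) allows any dependence within $A_t$.

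There is an $r$ such that every product of $r$ consecutive matrices is strictly positive. Such products contract Hilbert's projective metric, with the following standard consequences for any stationary ergodic sequence $(A_t)$ \citep{Birkhoff1957,Hennion1997}. Equation~\eqref{eq:state} has a positive solution on $\mathbb Z$, unique up to a scalar. Its composition $n_t/|n_t|$, where $|n_t|$ is the total, is a function of $(A_s)_{s<t}$. Any solution started from a positive vector differs from it on the log scale by a constant plus $o(1)$. We work with this solution and put $X_{i,t}=\log n_{i,t}$.

\subsection{Observation model}

The index of stage $i$ is $\hat n_{i,t}=\psi_{i,t}n_{i,t}$, where $\psi_{i,t}>0$ combines bias and sampling error. On the log scale,
\begin{equation}\label{eq:obs}
Y_{i,t}=X_{i,t}+b_{i,t},\qquad b_{i,t}=\log\psi_{i,t}.
\end{equation}
Write $\Delta b_{i,t}=b_{i,t+p}-b_{i,t}$, and similarly for $X$ and $Y$. We assume that $\Delta b$ is independent of $(x,A)$ and that $(x,A,\Delta b)$ is stationary and ergodic. No moments are assumed, and the initial levels of the biases are unrestricted. Constant biases with lognormal errors, autoregressive biases and random walks with drift are all included.

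\subsection{Observation model formulations}

We consider two survey designs.
\begin{description}
\item[Design 1] Each stage has its own survey: the processes $\Delta b_i=(\Delta b_{i,t})_t$ are mutually independent.
\item[Design 2] The stages are divided into two known, nonempty groups. The bias increments of one group are independent of those of the other. Dependence within each group is arbitrary.
\end{description}

The \emph{record law} of a model is the law of $(x,\Delta Y)$. By the ergodic theorem it is almost surely determined by one infinite record, whatever the initial abundances. It cannot detect the rescaling
\begin{equation}\label{eq:gauge}
n_{i,t}\mapsto c^td_in_{i,t},\qquad
A_{ji,t}\mapsto c\,\frac{d_j}{d_i}A_{ji,t},\qquad
\psi_{i,t}\mapsto\frac{\psi_{i,t}}{c^td_i},
\end{equation}
where $c$ and the $d_i$ are positive constants. We call two models \emph{equivalent} if, after one such rescaling, they give the same joint law to the covariates, all abundance ratios $n_{i,t}/n_{k,s}$, and the bias increments.

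\section{Theoretical identifiability}\label{sec:theory}

Our main result is that \eqref{eq:gauge} is the only ambiguity.

\begin{theorem}\label{thm:main}
For any life cycle graph $G$ as above, two models satisfying (P1), (P2) and Design 1 have the same record law if and only if they are equivalent.
\end{theorem}

The theorem does not recover the bias realized in a particular year. It recovers the laws that generate the biases and the abundances. For example, all variances and autocovariances of true log growth rates are identifiable whenever they exist. The result is global and holds at every model in the class, including those with singular or deterministic matrices.

In two settings much less independence between surveys is needed.

\begin{theorem}\label{thm:two}
Under Design 2, two models have the same record law if and only if they are equivalent, provided that both belong to class (a) or both to class (b).
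\begin{enumerate}
\item[(a)] The life cycle is sequential and (P1) holds.
\item[(b)] The life cycle is arbitrary, there are no covariates, and $(A_t)$ is any stationary ergodic sequence, not necessarily independent, that has a best year. By this we mean that $\epsilon A_t^*\le A_t\le A_t^*$ entrywise for some $\epsilon>0$ and some deterministic $A_t^*=A^*_{t+p}$, both unknown, and that
\[
P\{A_t\ge(1-\delta)A_t^*\text{ for all }|t|\le m\}>0\qquad\text{for all }m\text{ and all }\delta>0.
\]
\end{enumerate}
\end{theorem}

Class (b) includes an irreducible finite Markov environment whose best state can persist. Design 2 could then consist of a recruitment index and an independent survey of all older ages, with errors correlated across ages and years.

To pass from abundances to individual vital rates, the stage composition must vary.
\begin{description}
\item[(P3)] For each $t$ and almost every $x$, the conditional law of $n_t/|n_t|$ is not concentrated on a Lebesgue-null subset of the simplex.
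\end{description}
This is vacuous for sequential life cycles. It holds whenever the nonzero entries of each $A_t$ have a joint conditional density.

\begin{corollary}\label{cor:rates}
Add (P3) to the assumptions of Theorem~\ref{thm:main} or Theorem~\ref{thm:two}(a). Then the conditional laws of all rows of $A_t$ given $x_t$ are identifiable up to a single rescaling \eqref{eq:gauge}. In particular, the conditional variance of each log vital rate is identifiable, and its conditional mean is identifiable up to an additive constant.
\end{corollary}

The constant $c$ shifts the population trend $\lim t^{-1}\log|n_t|$ by $\log c$. It equals one if some survey is known to have no drift, meaning $b_{i,t}/t\to0$. The life cycle can sometimes replace that knowledge. Suppose the rates on a set $F$ of edges are known to have essential supremum one, as logit-normal survival probabilities with positive variance do. Call $F$ \emph{unbalanced} if it contains a closed walk, with edges usable in either direction, that has unequal numbers of forward and backward steps.

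\begin{corollary}\label{cor:trend}
Consider all models in Corollary~\ref{cor:rates} whose rates on $F$ have essential supremum one, with unknown drift in every survey. The population trend is identifiable in this class if and only if $F$ is unbalanced.
\end{corollary}

A loop is unbalanced, so an adult stage whose survival loop lies in $F$ makes the trend identifiable. The survival edges of a Leslie matrix without a plus group form a path, and there the trend is not identifiable.

\section{Limits of identifiability}\label{sec:limits}

\paragraph{A single survey.} If the biases of all stages may be dependent, any record can be attributed to a deterministic population, with all variation assigned to $b$. The two groups in Theorem~\ref{thm:two} cannot be reduced to one.

\paragraph{Unrestricted temporal dependence.} Let the $b_{i,t}$ be independent and identically distributed. The indices themselves satisfy \eqref{eq:state} with entries $A_{ji,t}\exp(b_{j,t+1}-b_{i,t})$, so they could be exact counts of another population. Some restriction on temporal dependence, such as conditional independence or a best year, is therefore necessary even for bounded rates.

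\paragraph{Heavier tails.} Take two stages, no covariates, and
\[
A_t=\begin{pmatrix}g_{1,t}&g_{1,t}\\ g_{2,t}&g_{2,t}\end{pmatrix},\qquad
g_{i,t}\sim\text{Gamma}(a_i,1),\qquad \psi_{i,t}\sim\text{Gamma}(a_i',1),
\]
with all these variables independent and $a_1+a_2=a_1'+a_2'=2k$. Design 1 and (P2a) hold. The compositions $\pi_t=n_t/|n_t|$ are independent Dirichlet$(a_1,a_2)$ vectors. They are independent of the growth factors $|n_{t+1}|/|n_t|$, which are independent Gamma$(2k,1)$ variables. The indices are $|n_t|(\pi_{1,t}\psi_{1,t},\pi_{2,t}\psi_{2,t})$, and for complex $m_1,m_2$ with nonnegative real parts,
\[
E\prod_{i=1}^2(\pi_{i,t}\psi_{i,t})^{m_i}
=\frac{\Gamma(2k)}{\Gamma(2k+m_1+m_2)}\prod_{i=1}^2\frac{\Gamma(a_i+m_i)\Gamma(a_i'+m_i)}{\Gamma(a_i)\Gamma(a_i')}.
\]
Exchanging $a$ and $a'$ thus preserves the record law. For $a=(k-1,k+1)$ and $a'=(k,k)$ with $k>1$, the exchange alters $\Var\log(n_{1,t}/n_{2,t})$ by $(k-1)^{-2}-k^{-2}$. The two models are not equivalent. Since $k$ is arbitrary, (P1) cannot be replaced by any fixed number of finite positive and negative moments of the rates.

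\section{Case study}\label{sec:case}

The delta smelt model of \citet{Polansky2019} is sequential, with postlarvae, juveniles, sub-adults and adults. In this section $t$ indexes cohorts, as in their notation. Recruitment $\rho_t$ is lognormal with intercept $\zeta_0$, and the survival rates $\phi_{PL,t}$, $\phi_{J,t}$ and $\phi_{SA,t}$ are logit-normal. Suppose the survival variances are positive, and that the predictors of each rate are integrable and not collinear. Replace the constant biases and lognormal errors by \eqref{eq:obs}, under either design.

Corollary~\ref{cor:rates} determines the conditional law of each rate up to a constant factor. The three survival factors equal one, because each survival law has upper endpoint one. The recruitment factor is then $c^4$. Hence every state process parameter except $\zeta_0$ is identifiable with biases specific to both stage and cohort. So is $\zeta_0$ if one survey has no drift. Design 2 also lets sub-adults and adults share a sampling method, as they did early in that study.

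Without covariates, the process variances have explicit expressions. The annual growth factors
\[
\frac{n_{SA,t}}{n_{SA,t-1}}=\phi_{SA,t-1}\,\rho_t\,\phi_{PL,t}\,\phi_{J,t},\qquad
\frac{n_{J,t+1}}{n_{J,t}}=\phi_{J,t}\,\phi_{SA,t}\,\rho_{t+1}\,\phi_{PL,t+1}
\]
share exactly one vital rate. The two surveys therefore act as replicate measurements of it, in the sense of \citet{Kotlarski1967}.

\begin{proposition}\label{prop:est}
Suppose there are no covariates, and that the juvenile and sub-adult bias increments are independent of each other and have finite variances. Put $U_t=\log(\hat n_{SA,t}/\hat n_{SA,t-1})$ and $V_t=\log(\hat n_{J,t+1}/\hat n_{J,t})$. Then
\[
\Var(\log\phi_{J,t})=\Cov(U_t,V_t).
\]
The sample covariance from $T$ cohorts is strongly consistent. Its mean squared error is $O(1/T)$ if the bias increments have square-summable autocovariances.
\end{proposition}

The same construction applies to any two consecutive stages with independent surveys. The last condition allows stationary autoregressive and random walk biases.

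\section{Discussion}\label{sec:discussion}

With one time series, observation error is recognized by its lack of persistence. With independent surveys of several stages, persistence need not be modeled at all. A real change in one stage is passed to the next, whereas a change in catchability stays within its survey. Theorem~\ref{thm:main} shows that this difference determines the whole population law, apart from \eqref{eq:gauge}.

The results qualify the use of external observation variances. Suppose two consecutive stages have stationary log biases with variances $\omega_1^2$ and $\omega_2^2$, in addition to independent sampling errors. Subtracting the sampling variances from the variance of the observed log survival ratio overstates process variance by $\omega_1^2+\omega_2^2$. Proposition~\ref{prop:est} is free of this error, so comparing the two estimates gives a check on constant bias. We have not applied this check to the delta smelt data.

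Covariates such as turbidity may affect catchability as well as survival. Lemmas~\ref{lem:basic}--\ref{lem:zero} need the bias processes to be independent of each other and of $A$ only conditionally on $x$. The conditional law of the log abundance ratios is then still identifiable up to a shift depending on $x$, and so are all its covariances. Mean covariate effects are no longer separated from effects on the surveys.

Several limits remain. The model has no density dependence, demographic stochasticity or zero counts. Apart from Proposition~\ref{prop:est} we give no rates, and identification through an upper endpoint, as in Corollary~\ref{cor:trend}, may be very weak in short series. We do not know whether (P2) can be removed, or when Design 2 suffices for general life cycles with unbounded rates.

\appendix
\section{Analytical derivation of Theorem~\ref{thm:main}}\label{app:main}

Equivalent models clearly have the same record law. For the converse, take two models with the same record law and mark the second by primes.

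\paragraph{Notation.} Let $e_{i,t}$, for $i\in S_t$, be the unit arrays. Let $H$ be the space of finite real combinations $u=\sum u_{i,t}e_{i,t}$ with $\sum u_{i,t}=0$. The variables $\ip uX=\sum u_{i,t}X_{i,t}$, for $u\in H$, describe all abundance ratios. We say that $u$ \emph{involves} stage $i$ if some $u_{i,t}\ne0$. Let $H_i$ consist of the arrays in $H$ that involve no stage other than $i$, and put $H^0=\bigoplus_iH_i$. For $u\in H^0$, with components $u_i\in H_i$, the variable $\ip uY$ is a function of $\Delta Y$. The subspaces supported on censuses up to $t$ are $H(t)$, $H_i(t)$ and $H^0(t)$. For $u\in H(t)$, the variable $\ip uX$ is a function of $(A_s)_{s<t}$.

Until the last paragraph of this appendix we fix $x$ outside a null set, and all laws and expectations are conditional on it. Put $\iota=\sqrt{-1}$, $\Phi(u)=Ee^{\ip uX}$ and $\varphi(u)=Ee^{\iota\ip ub}$. Equality of record laws gives
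\begin{equation}\label{eq:cf}
\Phi(\iota u)\varphi(u)=\Phi'(\iota u)\varphi'(u),\qquad u\in H^0.
\end{equation}
Under Design 1, $\varphi(u)=\prod_i\varphi(u_i)$, and likewise for $\varphi'$.

\begin{lemma}\label{lem:basic}
(a) On the complexification of any finite-dimensional subspace of $H$, the function $\Phi$ is entire and $|\Phi(u)|\le Ce^{C\|u\|^2}$.

(b) For each $t$ there are linear maps $u\mapsto u^{(m)}$ from $H(t)$ to $H^0(t)$, the same for both models, such that $u^{(m)}$ involves only stages involved in $u$, and $\ip{u-u^{(m)}}X$ converges almost surely to a nonrandom linear function of $u$.
\end{lemma}

\begin{proof}
(a) Write $n_t=\Pi n_{t-r}$, with $\Pi$ strictly positive. The ratio $n_{i,t}/n_{k,t}$ lies between the smallest and largest of the ratios $\Pi_{il}/\Pi_{kl}$. Also $|n_{t+1}|/|n_t|$ lies between the smallest and largest column sums of $A_t$. Thus
\begin{equation}\label{eq:bound}
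|\ip uX|\le C\|u\|\Bigl(1+\sum|\log A_{ji,s}|\Bigr),
\end{equation}
where the sum has finitely many terms. By (P1) it has a Gaussian tail bound, which gives (a).

(b) Let $t_i$ be the last census of stage $i$ not after $t$, and put $w_i=\sum_su_{i,s}$. Define
\[
u^{(m)}=u-\frac1m\sum_{k=0}^{m-1}\sum_iw_ie_{i,t_i-kp}.
\]
Since $\sum_iw_i=0$, the sequence $\sum_iw_iX_{i,t_i-kp}$ is stationary, ergodic and integrable before conditioning on $x$. Its averages converge almost surely to its mean. They therefore do so conditionally on almost every $x$.
\end{proof}

\paragraph{A non-vanishing property.} The next lemma expresses that fluctuations in one stage are transmitted to the others.

\begin{lemma}\label{lem:nonzero}
For every stage $i$ and every $z$ in the complexification of $H_i$, there is a $w\in\bigoplus_{k\ne i}H_k$ with $\Phi(z+\iota w)\ne0$.
\end{lemma}

\begin{proof}
Suppose not. By Lemma~\ref{lem:basic}(b) and dominated convergence, $\Phi(z+\iota w)=0$ for every $w\in H$ that does not involve $i$. Choose $t_0<t_1$ such that $z$ is supported in $(t_0,t_1]$ and some stage $k\ne i$ is present at $t_0$. Normalize $n_{k,t_0}=1$, and put
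\[
\mathcal G_t=\sigma(n_{l,s}:l\ne i,\ t_0\le s\le t),\qquad
W_t=\prod_{t_0<s\le t,\ i\in S_s}n_{i,s}^{z_{i,s}}.
\]
Each $W_t$ is integrable. Uniqueness of Fourier transforms gives $E[W_{t_1}\mid\mathcal G_{t_1+1}]=0$. We show that, for $t>t_0$,
\begin{equation}\label{eq:back}
E[W_t\mid\mathcal G_{t+1}]=0\quad\Longrightarrow\quad E[W_{t-1}\mid\mathcal G_t]=0.
\end{equation}
This yields a contradiction, because $W_{t_0}=1$.

If $i\notin S_t$, then $W_t=W_{t-1}$ and \eqref{eq:back} is immediate. Otherwise use a regular conditional distribution to define a finite complex measure $\nu(\cdot)=E[W_t1\{n_{i,t}\in\cdot\}\mid\mathcal G_t]$ on $(0,\infty)$. Let $j\ne i$ be a successor of $i$, chosen as in (P2a) if that case applies. The variable $n_{j,t+1}$ is $\mathcal G_{t+1}$-measurable, and $A_t$ is independent of the past. Testing against a countable determining class of functions of $n_{j,t+1}$ shows that, almost surely,
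\begin{equation}\label{eq:mixture}
\int\operatorname{Law}\Bigl(A_{ji,t}\,y+\sum_{l\ne i}A_{jl,t}n_{l,t}\Bigr)\,\nu(dy)=0.
\end{equation}
Here the law is taken over $A_t$, with the $n_{l,t}$ held fixed.

Under (P2a), the left side arises from $\nu$ by three operations: multiplicative convolution with the law of $a_i$, additive convolution with the law of $\sum_{l\ne i}a_ln_{l,t}$, and multiplicative convolution with the law of $\rho$. Each is injective on finite complex measures on $(0,\infty)$. For the second, use that the Laplace transform of a probability measure on $[0,\infty)$ is positive. For the other two, $E\rho^s\,Ea_i^s=EA_{ji,t}^s<\infty$ for all real $s$. The characteristic functions of $\log\rho$ and $\log a_i$ are therefore entire and have isolated zeros. Hence $\nu=0$.

Under (P2b), $\nu$ has bounded support by \eqref{eq:bound}. The $m$th moment of the law in \eqref{eq:mixture} is a polynomial in $y$ of degree exactly $m$. All moments of $\nu$ thus vanish, and again $\nu=0$.

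In both cases $E[W_t\mid\mathcal G_t,n_{i,t}]=0$. Dividing by $n_{i,t}^{z_{i,t}}$ and conditioning on $\mathcal G_t$ proves \eqref{eq:back}.
\end{proof}

\paragraph{Reduction to a Gaussian discrepancy.} The first half of the next proof follows the method of \citet{Gassiat2022}.

\begin{lemma}\label{lem:quad}
There are a real linear form $L$ and a real symmetric bilinear form $B$ on $H$ such that
\begin{equation}\label{eq:quad}
\Phi'(u)=\Phi(u)e^{q(u)},\qquad q(u)=L(u)+\tfrac12B(u,u),
\end{equation}
on the complexification of $H$. Moreover:
\begin{enumerate}
\item[(i)] $B(u,v)=0$ if $u$ and $v$ involve disjoint sets of stages;
\item[(ii)] for any $v\in H$, if $B(\cdot,v)$ vanishes on $H^0(t)$ then it vanishes on $H(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Restrict arrays to a finite time window. Near the origin no factor in \eqref{eq:cf} vanishes, so $(\Phi'/\Phi)(\iota u)=\prod_i(\Phi'/\Phi)(\iota u_i)$ there. By analytic continuation,
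\begin{equation}\label{eq:cross}
\Phi'(z+w)\Phi(z)\Phi(w)=\Phi(z+w)\Phi'(z)\Phi'(w)
\end{equation}
for all $z$ and $w$ in the complexifications of $H_i$ and $\bigoplus_{k\ne i}H_k$.

Fix $z_0$. By Lemma~\ref{lem:nonzero}, on a large enough window none of $\Phi(z_0+w)$, $\Phi'(z_0+w)$, $\Phi(w)$ and $\Phi'(w)$ is identically zero in $w$. Choose a $w$ at which all four are nonzero. Then \eqref{eq:cross} shows that $\Phi'(z)/\Phi(z)$ extends holomorphically, and without zeros, to a neighborhood of $z_0$. Thus $\Phi'=\Phi e^{q_i}$ on each finite-dimensional subspace of the complexified $H_i$, with $q_i$ entire and $q_i(0)=0$.

On each complex line through the origin in that subspace, $\Phi$ and $\Phi'$ have order at most two and the same zeros with multiplicity. By Hadamard's factorization theorem, $q_i$ has degree at most two on every such line. So $q_i$ is a polynomial of degree at most two. It is real because $\Phi$ and $\Phi'$ are positive at real arguments. This proves \eqref{eq:quad} and (i) on $H^0$, with $q(u)=\sum_iq_i(u_i)$.

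To extend to $H$ we use a closure property. Suppose characteristic functions $\chi_m$ and $\chi_m'$ on $\mathbb R^k$ converge to characteristic functions, and that
\[
\chi_m'(s)=\chi_m(s)\exp\{\iota L_m(s)-B_m(s,s)/2\}.
\]
Convergence is uniform on a small ball where the limits are close to one, so the exponents converge there. Hence $L_m$ and $B_m$ converge, and the relation holds in the limit.

Apply this to $\ip{u^{(m)}}X$ and $\ip{u^{(m)}}{X'}$, with $u$ ranging over a finite-dimensional subspace of $H(t)$. By Lemma~\ref{lem:basic} we obtain \eqref{eq:quad} on that subspace, with $B(u,v)=\lim B(u^{(m)},v^{(m)})$. This gives (i). The forms on different subspaces agree because $\Phi'/\Phi$ determines them. Applying the closure property to the pair $(\ip{u^{(m)}}X,\ip vX)$ and its primed version gives $B(u^{(m)},v)\to B(u,v)$, and hence (ii).
\end{proof}

\paragraph{Elimination of the Gaussian discrepancy.} The form $B$ is the difference between the process covariances of the two models, and it may be indefinite. For an edge $i\to j$ with $i\in S_t$, define the linear form
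\[
\ell_{ji}(u)=B(u,\,e_{i,t}-e_{j,t+1}),\qquad u\in H(t).
\]

\begin{lemma}\label{lem:positive}
Fix $t$ and $j\in S_{t+1}$. Suppose some $u_0\in H(t)$ satisfies $\ell_{ji}(u_0)>0$ for every predecessor $i$ of $j$ with $\ell_{ji}\not\equiv0$. Then $\ell_{ji}\equiv0$ for all predecessors $i$.
\end{lemma}

\begin{proof}
Let $J$ be the set of predecessors whose form vanishes, and let $I$ be the set of the others. Suppose $I\ne\emptyset$. Fix a predecessor $k$, taken from $J$ if $J\ne\emptyset$. Put $f=e_{j,t+1}-e_{k,t}$, $f_i=e_{i,t}-e_{k,t}$, $Z_i=n_{i,t}/n_{k,t}$ and $\mu_i=EA_{ji,t}>0$. Because $A_t$ is independent of the past, \eqref{eq:state} gives
\[
\Phi(u+f)=\sum_{i\in I\cup J}\mu_i\Phi(u+f_i)
\]
for $u$ in the complexification of $H(t)$. The same identity holds with primes. Substitute \eqref{eq:quad} into the primed identity, divide by $e^{q(u+f)}$ and subtract. With $\gamma_i=\mu_i'e^{q(f_i)-q(f)}>0$, the result is
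\begin{equation}\label{eq:key}
E\Bigl[e^{\ip uX}\sum_{i\in I\cup J}Z_i\bigl(\gamma_ie^{\ell_{ji}(u)}-\mu_i\bigr)\Bigr]=0.
\end{equation}

For $l\in J$ we have $B(\cdot,f_l)=\ell_{jl}-\ell_{jk}=0$ on $H(t)$. By symmetry of $B$, it follows that $\ell_{ji}(f_l)=\ell_{jk}(f_l)+B(f_l,f_i)=0$ for every predecessor $i$. Now take $u=su_0+\iota\sum_{l\in J}\omega_lf_l$ in \eqref{eq:key}, with $s$ and the $\omega_l$ real. The sum inside the expectation does not depend on $\omega$. Uniqueness of Fourier transforms gives, for each $s$,
\[
E\Bigl[e^{s\ip{u_0}X}\Bigl\{R+\sum_{i\in I}Z_i\bigl(\gamma_ie^{s\ell_{ji}(u_0)}-\mu_i\bigr)\Bigr\}\Bigm|(Z_l)_{l\in J}\Bigr]=0,
\qquad R=\sum_{l\in J}(\gamma_l-\mu_l)Z_l.
\]
The variable $R$ is a function of the conditioning variables and does not depend on $s$. For large positive $s$ every coefficient in the sum over $I$ is positive, which forces $R<0$ almost surely. For large negative $s$ every coefficient is negative, which forces $R>0$ almost surely. This is a contradiction.
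\end{proof}

\begin{lemma}\label{lem:zero}
$B=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: all the forms $\ell_{ji}$ vanish.} Fix $t$. For $i\in S_t$ and $j\in S_{t+1}$ define
\[
\alpha_i(v)=B(v,e_{i,t}-e_*),\quad v\in H_i(t);\qquad
\beta_j(v)=B(v,e_{j,t+1}-e_*),\quad v\in H_j(t).
\]
In each case $e_*$ is a unit array of any other stage. Its choice is immaterial by Lemma~\ref{lem:quad}(i). The same property gives
\begin{equation}\label{eq:split}
\ell_{ji}(u)=\alpha_i(u_i)-\beta_j(u_j),\qquad u\in H^0(t),
\end{equation}
including when $i=j$. By Lemma~\ref{lem:quad}(ii), a form $\ell_{ji}$ is zero exactly when \eqref{eq:split} is identically zero. Call $i$ \emph{active} if $\alpha_i\not\equiv0$. We claim:
\begin{quote}
If $\ell_{ji}\not\equiv0$ for some $i$, then $j$ has a loop, $j$ is active, and $j$ has an inactive predecessor.
\end{quote}
Suppose one of these three conclusions fails. The inactive predecessors all have the form $-\beta_j(u_j)$. A loop, if present, has the form $\alpha_j(u_j)-\beta_j(u_j)$. By the supposition, at most one distinct form occurs among these. Choose $u_j$ to make it positive if it is nonzero. For each active predecessor $i\ne j$, choose $u_i$ with $\alpha_i(u_i)>\beta_j(u_j)$. Every nonzero form is now positive at the resulting array, so Lemma~\ref{lem:positive} shows that all the forms vanish. This proves the claim.

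If a stage $i$ is active, then $\ell_{ji}\not\equiv0$ for each successor $j\ne i$, and there is at least one such $j$. By the claim, $j$ has a loop, so $p=1$, and $j$ is active. Strong connectivity then makes every stage active. But $j$ has an inactive predecessor, a contradiction. So no stage is active, and the claim shows that every $\ell_{ji}$ is zero.

\emph{Step 2.} Call $e_{j,s+1}-e_{i,s}$, for $i\to j$, an edge array at time $s$. By Step 1 it is $B$-orthogonal to $H(s)$. Let $i,k\in S_t$. There are paths of length $r$ from $i$ and from $k$ to a common stage. The contrast $e_{i,t}-e_{k,t}$ is therefore a combination of edge arrays at times $s\ge t$, and so is orthogonal to $H(t)$. It also belongs to $H(t)$, and so is orthogonal to all edge arrays at times $s\ge t$. These arrays and $H(t)$ span $H$. Thus every such contrast lies in the kernel of $B$.

Modulo contrasts, all edge arrays at time $t$ equal one element $g_t$. The $g_t$ span the quotient and are mutually orthogonal. Choose an edge $i\to j$ with $i\in S_t$ and $j\ne i$. By Lemma~\ref{lem:quad}(i),
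\[
0=B(e_{i,t+p}-e_{i,t},\ e_{j,t+1}-e_{j,t+1-p})
=B\Bigl(\sum_{s=t}^{t+p-1}g_s,\sum_{s=t+1-p}^{t}g_s\Bigr)=B(g_t,g_t).
\]
Hence $B=0$.
\end{proof}

\paragraph{The remaining shift.} We now restore the dependence on $x$. We have shown that
\begin{equation}\label{eq:shift}
\Phi_x'(u)=\Phi_x(u)e^{L_x(u)}
\end{equation}
on the complexification of $H$. Here $L_x(u)$ is a difference of conditional means, so it is measurable and integrable in $x$. On any finite window, $\Phi_x(\iota u)\ne0$ for a dense set of real $u$. Thus \eqref{eq:cf} gives $\varphi(u)=\varphi'(u)e^{\iota L_x(u)}$ on $H^0$. The functions $\varphi$ and $\varphi'$ do not depend on $x$, so neither does the restriction of $L_x$ to $H^0$.

Let $\tau$ move arrays one year later, and put $(\tau x)_t=x_{t+p}$. By stationarity, $L_{\tau x}(u)=L_x(\tau u)$. Since $\tau u-u\in H^0$, the difference $L_{\tau x}(u)-L_x(u)$ is constant. Its expectation is zero, so it vanishes. Ergodicity now shows that $L_x=L$ is nonrandom, and $L(\tau u)=L(u)$.

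Write $L(u)=\sum u_{i,t}\lambda_{i,t}$. Invariance under $\tau$ says that $\lambda_{i,t+p}-\lambda_{i,t}$ is the same for all $i$ and $t$. Call it $p\log c$. Then $\lambda_{i,t}=t\log c+\log d_i$ for some constants $d_i$. Equation~\eqref{eq:shift} and the relation between $\varphi$ and $\varphi'$ say that the two models are equivalent under \eqref{eq:gauge}. \qed

\section{Details for two surveys}\label{app:two}

The last part of Appendix~\ref{app:main} does not use Design 1. To prove Theorem~\ref{thm:two}, it is therefore enough to establish \eqref{eq:shift}.

\paragraph{Sequential life cycles.} Drop the stage index, condition on $x$, and put $Z_t=\log A_t$. Then
\[
\Delta Y_s=Z_s+\dots+Z_{s+p-1}+\Delta b_s.
\]
Fix $t$. If censuses $t$ and $t+1$ belong to different groups, put $U=\Delta Y_{t+1-p}$ and $V=\Delta Y_t$. Otherwise put $U=\Delta Y_t-\Delta Y_{t+1}$, whose process term is $Z_t-Z_{t+p}$, and $V=\Delta Y_s$, where $s$ is a census of the other group with $t+1-p<s<t$. In both cases $U=Z_t+U^\circ$ and $V=Z_t+V^\circ$, with $Z_t$, $U^\circ$ and $V^\circ$ independent.

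We finish with the argument of \citet{Kotlarski1967}. If $\chi$ is the characteristic function of $Z_t$, then near the origin
\[
\frac{Ee^{\iota(aU+a'V)}}{Ee^{\iota aU}\,Ee^{\iota a'V}}=\frac{\chi(a+a')}{\chi(a)\chi(a')}.
\]
The left side is common to the two models. Thus $\log(\chi'/\chi)$ is continuous and locally additive, hence linear near zero. By (P1) both characteristic functions are entire, so $Z_t'$ has the law of a translate of $Z_t$. Independence of the $Z_t$ gives \eqref{eq:shift}.

\paragraph{Bounded rates with a best year.} By \eqref{eq:bound}, every $\ip uX$ is bounded, so $\Phi$ has order at most one. We show that, for every stage $k$ and every $z$ in the complexification of $H$,
\begin{equation}\label{eq:nonzero2}
\Phi(z+\iota w)\ne0\quad\text{for some }w\in H_k.
\end{equation}
The proof of \eqref{eq:quad} then applies with the two groups in place of the stages and \eqref{eq:nonzero2} in place of Lemma~\ref{lem:nonzero}. The polynomials now have degree at most one, which gives \eqref{eq:shift}. Verifying a non-vanishing condition through the geometry of the support is an idea of \citet{Capitao2023}.

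Let $\Omega$ be the set of all sequences with $\epsilon A_t^*\le A_t\le A_t^*$. It is compact in the product topology. The contraction in Hilbert's metric is uniform on $\Omega$, so each $\ip uX$ is a continuous function on $\Omega$. Let $n^*$ and $X^*$ correspond to $A^*$.

Suppose a sequence in $\Omega$ has $\Delta X_{k,t}=\Delta X^*_{k,t}$ at every census of stage $k$. We claim that $X-X^*$ is constant. Put $h_{i,t}=n_{i,t}/n^*_{i,t}$, normalized so that $h_{k,t}=1$. Then $h$ is bounded, and $h_{t+1}\le M_th_t$, where the matrices $M_{ji,t}=A^*_{ji,t}n^*_{i,t}/n^*_{j,t+1}$ are periodic and row stochastic. Thus $R_t=\max_ih_{i,t}$ is nonincreasing. Products of $r$ consecutive $M_t$ have entries at least some $\theta>0$, so
\[
R_{t+r}\le(1-\theta)R_t+\theta\qquad\text{whenever }k\in S_t.
\]
Letting $t\to-\infty$ shows that $h\le1$ everywhere. If $h_{j,t+1}=1$, it follows that $h_{i,t}=1$ for every predecessor $i$ of $j$. From every stage and census there is a path to a later census of $k$. Hence $h\equiv1$, as claimed.

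The sets
\[
O_m=\{|\Delta X_{k,t}-\Delta X^*_{k,t}|\le1/m\text{ whenever }|t|\le m,\ k\in S_t\}
\]
are decreasing closed neighborhoods of $A^*$. By the claim and compactness, $|\ip z{X-X^*}|<1$ on some $O_m$. The best year assumption gives $P(O_m)>0$, so $E[e^{\ip z{X-X^*}}1_{O_m}]$ has positive real part. If \eqref{eq:nonzero2} failed, uniqueness of Fourier transforms would make this expectation zero. \qed

\section{Vital rates, trend and estimation}

\paragraph{Proof of Corollary~\ref{cor:rates}.} Rescale one model so that the abundance ratios have the same law in both, and condition on $x$. The matrix $A_t$ is independent of $n_t/|n_t|$. Therefore $A_tv$ and $A_t'v$ have the same law for almost every $v$ under the law of the composition. By (P3) and homogeneity, this holds on a set of positive Lebesgue measure in the positive orthant. The Laplace transforms $E\exp(-\sum_iA_{ji,t}v_i)$ of the two models agree on that set. They are real analytic, so they agree on the whole open orthant, and row $j$ has the same law in both. \qed

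\paragraph{Proof of Corollary~\ref{cor:trend}.} By Corollary~\ref{cor:rates}, two models in the class with the same record law satisfy $cd_j/d_i=1$ on every edge $i\to j$ of $F$. Summing logarithms along an unbalanced closed walk gives $c=1$. If there is no such walk, there are integers $m_i$ with $m_j=m_i+1$ on every edge of $F$. For any $c$, the rescaling with $d_i=c^{-m_i}$ preserves the class and the observations, and shifts the trend by $\log c$. \qed

\paragraph{Proof of Proposition~\ref{prop:est}.} The identity follows from independence, and consistency from the ergodic theorem. For the rate, center all variables and write $U=U^0+\delta$ and $V=V^0+\delta'$, where $\delta$ and $\delta'$ are the bias increments. The sequence $(U^0,V^0)$ is finitely dependent with all moments finite, so its sample covariance has mean squared error $O(1/T)$.

The other three terms are sample covariances of two independent centered stationary sequences with square-summable autocovariances, say $\gamma$ and $\gamma'$. The average of their products has second moment
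\[
T^{-2}\sum_{s,t=1}^T\gamma(s-t)\gamma'(s-t)\le\|\gamma\|_2\|\gamma'\|_2/T.
\]
Their sample means are independent, and each has variance $O(T^{-1/2})$ by the Cauchy--Schwarz inequality. The product of the means thus also has second moment $O(1/T)$. \qed

\end{document}
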